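\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcY}{\mathcal{Y}}
\newcommand{\PS}{\mathcal{P}_S}
\newcommand{\snorm}[1]{|#1|_{\mathcal{E}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\modd}{\text{ mod }}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title{A Short Proof of the Large Deviation Principle for a Lattice Network with Sparse Random Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
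We give a short proof of a theorem of MacLaurin on particles in a periodic box of $\Z^d$ that are driven by additive noise and coupled through unscaled random connections. The theorem transfers a process-level Large Deviation Principle from the noise and connections to the trajectories. It assumes a one-sided Lipschitz drift, Lipschitz interactions that are bounded in the transmitting particle, and exponential moment bounds on the noise and the long connections. We solve the infinite system by one application of Banach's fixed point theorem, in a norm whose exponential rate in time grows like the square root of the distance to the origin. The solution map is then continuous on closed sets of nearly full measure, and the large deviation bounds follow directly. The range of the interaction is never truncated, and no exponential approximation is needed.
\end{abstract}

\section{Introduction}

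In this paper we give a new proof of MacLaurin's Large Deviation Principle (LDP) for a network of neurons with sparse random connections \cite{maclaurin}. In a mean-field network of $N$ neurons, each neuron has an effect of order $N^{-1}$ on every other. In MacLaurin's network the effect is of order one, but long connections are rare. Neighbours can stay correlated as the network grows, so the natural observable is the process-level empirical measure. The theorem says that this measure inherits an LDP from the joint empirical measure of the noise and the connections.

For mean-field systems with additive noise, such a transfer can be made by solving the equations path by path and applying the contraction principle, an approach that originates with Tanaka \cite{tanaka,cdfm}. On sparse graphs, laws of large numbers are proved in \cite{ors,lrw}, and an LDP for gradient diffusions is obtained from Girsanov's theorem in \cite{bopr}. Faugeras and MacLaurin \cite{fm} treat lattice networks whose couplings have a deterministic summable bound, so that the solution map is Lipschitz on a weighted space. With random connections there is no such bound, and this is the difficulty of the theorem.

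To our knowledge the only existing proof is the one in \cite{maclaurin}. It truncates the interaction at a finite range, constructs weights for each truncation by Fourier analysis, and solves the truncated systems by periodic approximation. The induced maps on measures are shown to be continuous by L\'evy--Prokhorov estimates, and are extended by Dugundji's theorem. The truncation is then removed through exponentially good approximations \cite[Theorem 4.2.23]{dz}, by balancing Gronwall constants against the decay of the connections.

We replace all of these steps by one estimate. If the input is stationary and has enough moments, then the total coupling at site $j$ is at most $\lambda_j=a+\sqrt{|j|}/(1+T)$ for all $j$ at once, except on an event whose probability is small for large $a$. For such inputs, the Picard map of the full infinite system is a $\frac12$-contraction in the norm
\[
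\sup_{j\in\Z^d}\ \sup_{t\le T}\ e^{-(1+t)\lambda_j}\,|X^j_t| .
\]
The reason is that integrating in time gains a factor $1/\lambda_j$, which cancels the coupling at $j$. Existence, uniqueness and continuity of the solution follow together.

Several ingredients are borrowed. Exponential weights in time are due to Bielecki \cite{bielecki}. Solving infinite lattice dynamics for data of controlled spatial growth is the method of Lanford, Lebowitz and Lieb \cite{lll}. Daletskii and Finkelshtein \cite{df} handle unbounded degrees and finite interaction range in a scale of weighted supremum norms, and our norm amounts to moving along such a scale as time passes. From \cite{maclaurin} we keep the plan of transforming the input LDP, the sets $\mcA_c$ with their Chebyshev bound, and the last-zero argument for the drift. The final step is a standard variant of the contraction principle, which we prove in full; see \cite{garcia} for other extensions to discontinuous maps. No result of these papers is used in the proof.

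Section \ref{sec:model} states the theorem and its assumptions, and Section \ref{sec:example} recalls the motivating example. Section \ref{sec:proof} deduces the theorem from the fixed point argument of Section \ref{sec:psi} and the two probabilistic lemmas of Section \ref{sec:aux}.

\medskip
\textit{Notation:} Fix $T>0$ and integers $d,m\ge1$. We write $|\cdot|$ for the Euclidean norm on $\R^m$ and for the maximum norm on $\Z^d$. The cube $V_n=\{j\in\Z^d:|j|\le n\}$ has $|V_n|=(2n+1)^d$ points, and $j\modd V_n$ is the point of $V_n$ congruent to $j$ modulo $2n+1$. Let $\T=\mathcal{C}([0,T],\R^m)$ and $\norm{X}_t=\sup_{s\le t}|X_s|$. Products carry the product topology and spaces of measures the weak topology. On any product indexed by $\Z^d$, the shifts are $(S^kx)^j=x^{j+k}$, and $\PS(\cdot)$ is the set of shift-invariant Borel probability measures.

\section{Outline of the Model and Definitions}\label{sec:model}

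\subsection{The Model and the Main Result}

Connections take values in a complete separable metric space $(\mathcal{E},d_{\mathcal{E}})$ with a null element $0$. We suppose that $\snorm{x}:=d_{\mathcal{E}}(x,0)$ is bounded by a constant $C_J>0$. The main case is $\mathcal{E}=\{0,1\}$. For each $n\ge1$ we are given random noise paths $W^{n,j}\in\T$ and random connections $J^{n,j,k}\in\mathcal{E}$, for $j,k\in V_n$. The trajectories $(U^j)_{j\in V_n}$ solve
\begin{equation}\label{eq:finite}
U^j_t=\int_0^t\Big(\mathfrak{b}_s(U^j)+\sum_{k\in V_n}\Lambda^k_s\big(J^{n,j,k},U^j,U^{(j+k)\modd V_n}\big)\Big)ds+W^{n,j}_t .
\end{equation}
Let $\bar{\T}=\T\times\mathcal{E}^{\Z^d}$. An \emph{input} is a point $y=\big(R^j,(\omega^{j,k})_{k\in\Z^d}\big)_{j\in\Z^d}$ of $\bar{\T}^{\Z^d}$. The infinite system with input $y$ is
\begin{equation}\label{eq:infinite}
X^j_t=\int_0^t\Big(\mathfrak{b}_s(X^j)+\sum_{k\in\Z^d}\Lambda^k_s\big(\omega^{j,k},X^j,X^{j+k}\big)\Big)ds+R^j_t,\qquad j\in\Z^d .
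\end{equation}
When it has exactly one solution in $\T^{\Z^d}$, we call this solution $\Psi(y)$.

Set $J^{n,j,k}=0$ for $k\notin V_n$. Let $\tilde{\mcY}^n$ be the input obtained by extending $(W^{n,j},(J^{n,j,k})_k)_{j\in V_n}$ periodically in $j$, and let $\tilde U$ be the periodic extension of $U$. The two empirical measures are
\[
\hat\mu^n(\mcY^n)=\frac1{|V_n|}\sum_{j\in V_n}\delta_{S^j\tilde{\mcY}^n},
\qquad
\hat\mu^n(U)=\frac1{|V_n|}\sum_{j\in V_n}\delta_{S^j\tilde U}.
\]
The following is Theorem 1 of \cite{maclaurin}.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:drift}--\ref{as:noise} below hold, and let $\Pi^n$ be the law of $\hat\mu^n(U)$. For every closed set $A$ and every open set $O$ in $\PS(\T^{\Z^d})$,
\begin{align}
\limsup_{n\to\infty}\frac1{|V_n|}\log\Pi^n(A)&\le-\inf_A I,\label{eq:upper}\\
\liminf_{n\to\infty}\frac1{|V_n|}\log\Pi^n(O)&\ge-\inf_O I.\label{eq:lower}
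\end{align}
The function $I$ has compact level sets and is given by
\[
I(\mu)=\inf\big\{I_{\mcY}(\nu):\nu\in\PS(\bar{\T}^{\Z^d}),\ \grave\Psi(\nu)=\mu\big\}.
\]
Here $I_{\mcY}$ is the rate function of Assumption \ref{as:ldp}. The map $\grave\Psi$ is defined in \eqref{eq:grave}, and $\grave\Psi(\nu)=\nu\circ\Psi^{-1}$ whenever $I_{\mcY}(\nu)<\infty$.
\end{theorem}

As in \cite{maclaurin}, a law of large numbers follows.

\begin{corollary}\label{cor:lln}
Suppose also that $I_{\mcY}$ has a unique zero $\mu_{\mcY}$ and that the networks are defined on one probability space. For every bounded continuous $g:\T^{\Z^d}\to\R$, the averages $|V_n|^{-1}\sum_{j\in V_n}g(S^j\tilde U)$ converge almost surely to $\Exp^{\grave\Psi(\mu_{\mcY})}[g]$.
\end{corollary}

\subsection{Assumptions}

The first two assumptions involve a constant $C>0$. A subscript $p$ denotes a coordinate in $\R^m$.

\begin{assumption}\label{as:drift}
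The drift $\mathfrak{b}:[0,T]\times\T\to\R^m$ is continuous and bounded on bounded sets. For $1\le p\le m$,
\[
\mathfrak{b}_{t,p}(X)-\mathfrak{b}_{t,p}(Z)\le C\norm{X-Z}_t\quad\text{whenever }X_{t,p}\ge Z_{t,p}.
\]
\end{assumption}

\begin{assumption}\label{as:interaction}
Each $\Lambda^k:[0,T]\times\mathcal{E}\times\T\times\T\to\R^m$ is continuous, and
\begin{align*}
|\Lambda^k_t(x,X,Z)|&\le C\snorm{x}\big(1+\norm{X}_t\big),\\
|\Lambda^k_t(x,X,Z)-\Lambda^k_t(x,X',Z')|&\le C\snorm{x}\big(\norm{X-X'}_t+\norm{Z-Z'}_t\big).
\end{align*}
\end{assumption}

For a constant $\rho>1$, the long connections at the origin are measured by
\begin{align*}
g_{q,1}(y)&=|V_q|^{\rho+1}e^{(3+\rho)TC_J|V_q|}\sum_{k\notin V_q}\snorm{\omega^{0,k}},\\
g_{q,2}(y)&=|V_q|^{2\rho+2}e^{(4+2\rho)TC_J|V_q|}\Big(\sum_{k\notin V_q}\snorm{\omega^{0,k}}\Big)^2 .
\end{align*}

\begin{assumption}\label{as:connections}
There are $\rho>1$, $\mathfrak{a}_1,\mathfrak{a}_2>0$ and an integer $\mathfrak{m}_0\ge1$ such that, for all $n\ge 1$, $q\ge\mathfrak{m}_0$ and $i\in\{1,2\}$,
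\[
\Exp\Big[\exp\Big(\mathfrak{a}_1\sum_{j\in V_n}g_{q,i}(S^j\tilde{\mcY}^n)\Big)\Big]\le e^{\mathfrak{a}_2|V_n|}.
\]
\end{assumption}

\begin{assumption}\label{as:ldp}
The laws of $\hat\mu^n(\mcY^n)$ satisfy an LDP on $\PS(\bar{\T}^{\Z^d})$ at speed $|V_n|$, with a rate function $I_{\mcY}$ that has compact level sets.
\end{assumption}

\begin{assumption}\label{as:noise}
There are $\mathfrak{e}_1,\mathfrak{e}_2>0$ such that
\[
\limsup_{n\to\infty}\frac1{|V_n|}\log\Exp\Big[\exp\Big(\mathfrak{e}_1\sum_{j\in V_n}\norm{W^{n,j}}_T^2\Big)\Big]\le\mathfrak{e}_2 .
\]
\end{assumption}

These assumptions cover both forms in which \cite{maclaurin} has appeared. The earlier version has $m=1$, a general $\mathcal{E}$ and a path-dependent drift, and its hypotheses include those above. The later version has $\mathcal{E}=\{0,1\}$ and a drift $\mathfrak{b}(X_t)$ in $\R^m$. It states the drift inequality without the sign restriction, which is a stronger requirement. Its bounds on $\Lambda$, together with $\Lambda^k_t(0,\cdot,\cdot)=0$, give Assumption \ref{as:interaction} for any $C\ge1/\snorm{1}$. In both versions the right side in Assumption \ref{as:noise} is printed as $\exp(|V_n|\mathfrak{e}_2)$; we require only that the upper limit be finite.

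\section{An Example: FitzHugh--Nagumo Neurons with Learning}\label{sec:example}

The example of \cite{maclaurin} shows why Assumption \ref{as:drift} is one-sided. Take $m=2$ and $\mathcal{E}=\{0,1\}$. For $X=(v,w)$ and $Z=(v',w')$, let
\begin{align*}
\mathfrak{b}_t(X)&=\big(v_t-\tfrac13v_t^3-w_t,\ v_t+\mathfrak{a}-\mathfrak{c}w_t\big),\\
\Lambda^k_t(x,X,Z)&=\big(x\,G_t\,f(v_t)f(v'_t),\ 0\big),\\
\dot G_t&=J^{corr}(\bar J-G_t)\,\mathfrak{v}(v_t)\mathfrak{v}(v'_t)-J^{dec}G_t .
\end{align*}
The constants are non-negative, the initial weight $G_0\in[0,\bar J]$ is fixed, and $f$ and $\mathfrak{v}\ge0$ are bounded and Lipschitz. The cubic term is decreasing and the rest of $\mathfrak{b}$ is Lipschitz, so Assumption \ref{as:drift} holds. The synaptic weight $G_t$ stays in $[0,\bar J]$, and by Gronwall's inequality it is Lipschitz in $(v,v')$ for the norm $\norm{\cdot}_t$. This gives Assumption \ref{as:interaction}. Theorem \ref{thm:main} therefore applies to any noise and connections that satisfy Assumptions \ref{as:connections}--\ref{as:noise}.

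\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Write $\xi_n=\hat\mu^n(\mcY^n)$. For $c>0$, let $\mcA_c$ be the set of $\nu\in\PS(\bar{\T}^{\Z^d})$ such that
\begin{equation}\label{eq:Ac}
\Exp^\nu\big[\norm{R^0}_T^2\big]\le c
\quad\text{and}\quad
\Exp^\nu[g_{q,i}]\le c\ \text{ for all }q\ge\mathfrak{m}_0,\ i\in\{1,2\}.
\end{equation}
The integrands are non-negative and lower semicontinuous, so $\mcA_c$ is closed. Lemma \ref{lem:continuity} shows that $\Psi$ is defined $\nu$-almost everywhere for $\nu\in\mcA_c$. As in \cite{maclaurin}, we fix any $\beta\in\PS(\T^{\Z^d})$ and put
\begin{equation}\label{eq:grave}
\grave\Psi(\nu)=\nu\circ\Psi^{-1}\ \text{ if }\nu\in\textstyle\bigcup_{c>0}\mcA_c,
\qquad
\grave\Psi(\nu)=\beta\ \text{ otherwise.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use three facts that are proved below:
\begin{enumerate}
\item[(i)] $\hat\mu^n(U)=\grave\Psi(\xi_n)$ (Lemma \ref{lem:periodic});
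\item[(ii)] the restriction of $\grave\Psi$ to each $\mcA_c$ is continuous (Lemma \ref{lem:continuity});
\item[(iii)] $\alpha(c):=-\limsup_n|V_n|^{-1}\log\Prob(\xi_n\notin\mcA_c)\to\infty$ as $c\to\infty$ (Lemma \ref{lem:tail}).
\end{enumerate}

\emph{Level sets.} The complement of $\mcA_c$ is open, so the lower bound in Assumption \ref{as:ldp} gives $I_{\mcY}\ge\alpha(c)$ there. By (iii), each compact set $\{I_{\mcY}\le s\}$ lies in some $\mcA_c$. On this set $\grave\Psi$ is therefore continuous and equal to $\nu\mapsto\nu\circ\Psi^{-1}$. If $I(\mu)$ is finite, its defining infimum may be taken over the compact set $\{I_{\mcY}\le I(\mu)+1\}\cap\grave\Psi^{-1}(\mu)$, and so is attained. Hence
\begin{equation}\label{eq:levels}
\{I\le s\}=\grave\Psi\big(\{I_{\mcY}\le s\}\big),
\end{equation}
which is compact.

\emph{Upper bound.} By (ii), the set $\mcA_c\cap\grave\Psi^{-1}(A)$ is closed, and $I_{\mcY}\ge\inf_AI$ on it. By (i),
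\[
\Pi^n(A)\le\Prob\big(\xi_n\in\mcA_c\cap\grave\Psi^{-1}(A)\big)+\Prob(\xi_n\notin\mcA_c).
\]
So the left side of \eqref{eq:upper} is at most $\max\{-\inf_AI,-\alpha(c)\}$. Let $c\to\infty$.

\emph{Lower bound.} By (ii), the set $O_c=\{\nu:\grave\Psi(\nu)\in O\text{ or }\nu\notin\mcA_c\}$ is open, and $\inf_{O_c}I_{\mcY}\le\inf_OI$. By (i),
\[
\Prob(\xi_n\in O_c)\le\Pi^n(O)+\Prob(\xi_n\notin\mcA_c).
\]
So $-\inf_OI\le\max\{\liminf_n|V_n|^{-1}\log\Pi^n(O),\,-\alpha(c)\}$. Letting $c\to\infty$ gives \eqref{eq:lower}.
\end{proof}

\begin{lemma}\label{lem:periodic}
The system \eqref{eq:finite} has a unique solution $U$. It satisfies $\tilde U=\Psi(\tilde{\mcY}^n)$ and $\hat\mu^n(U)=\grave\Psi(\xi_n)$.
\end{lemma}
\begin{proof}
The input $\tilde{\mcY}^n$ is periodic and has no connection longer than $n$. Hence $\xi_n$ lies in some $\mcA_c$, and $\tilde{\mcY}^n$ lies in the set $\mcG$ of Lemma \ref{lem:fixed}. By that lemma $\Psi(\tilde{\mcY}^n)$ is defined, and it is periodic because $\Psi$ commutes with the shifts. The periodic solutions of \eqref{eq:infinite} with this input are exactly the periodic extensions of the solutions of \eqref{eq:finite}. This proves the claims about $U$ and $\tilde U$. The last claim follows from $S^j\tilde U=\Psi(S^j\tilde{\mcY}^n)$.
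\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lln}]
By \eqref{eq:levels}, $\mu_*=\grave\Psi(\mu_{\mcY})$ is the only zero of $I$. Since $I$ has compact level sets, its infimum over the closed set $\{\mu:|\Exp^\mu[g]-\Exp^{\mu_*}[g]|\ge\epsilon\}$ is positive for each $\epsilon>0$. Now apply \eqref{eq:upper} and the Borel--Cantelli lemma.
\end{proof}

\section{Existence and Continuity of $\Psi$}\label{sec:psi}

This section is deterministic, and uses only Assumptions \ref{as:drift} and \ref{as:interaction}. We first deal with the drift by solving the equation of a single particle.

\begin{lemma}\label{lem:single}
For each $u\in\T$, the equation $x_t=u_t+\int_0^t\mathfrak{b}_s(x)\,ds$ has a unique solution $x=\Gamma(u)$ in $\T$. There is a constant $K\ge1$ such that, for all $u,u'\in\T$ and $t\le T$,
\begin{equation}\label{eq:gamma}
\norm{\Gamma(u)-\Gamma(u')}_t\le K\norm{u-u'}_t,
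\qquad
\norm{\Gamma(u)}_t\le K\big(1+\norm{u}_t\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $x,x'$ be solutions for $u,u'$, and put $\Delta=x-x'$. Suppose that $\Delta_{\sigma,p}>0$ for some $\sigma\le t$. Let $\tau$ be the last zero of $\Delta_{\cdot,p}$ before $\sigma$. If there is none, put $\tau=0$ and note that $\Delta_0=u_0-u'_0$. Assumption \ref{as:drift} applies throughout $[\tau,\sigma]$, so in either case
\[
\Delta_{\sigma,p}\le2\norm{u-u'}_t+C\int_0^t\norm{\Delta}_s\,ds .
\]
By symmetry the same bound holds for $|\Delta_{\sigma,p}|$, for all $\sigma\le t$ and all $p$. Gronwall's inequality gives $\norm{\Delta}_t\le K_0\norm{u-u'}_t$ with $K_0=2\sqrt m\,e^{\sqrt mCT}$, and in particular uniqueness. The zero path is the solution for $u'=-\int_0^\cdot\mathfrak{b}_s(0)\,ds$. So all solutions satisfy \eqref{eq:gamma} with $K=K_0\big(1+\int_0^T|\mathfrak{b}_s(0)|\,ds\big)$.

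For existence, clip each coordinate of $\mathfrak{b}$ to $[-N,N]$. Clipping is non-decreasing and $1$-Lipschitz, so the resulting drift $\mathfrak{b}^N$ satisfies Assumption \ref{as:drift} with the same $C$. The continuous map $x\mapsto u+\int_0^\cdot\mathfrak{b}^N_s(x)\,ds$ preserves the compact convex set of paths $u+z$ with $z_0=0$ and $z$ being $\sqrt mN$-Lipschitz. By Schauder's theorem it has a fixed point $x$. Since $|\mathfrak{b}^N_s(0)|\le|\mathfrak{b}_s(0)|$, the first paragraph gives $\norm{x}_T\le K(1+\norm{u}_T)$ for every $N$. On this ball $\mathfrak{b}^N=\mathfrak{b}$ once $N$ is large.
\end{proof}

We measure the size of an input at the origin by
\[
h(y)=\log\big(1+\norm{R^0}_T\big)+4KC\sum_{k\in\Z^d}e^{\sqrt{|k|}}\,\snorm{\omega^{0,k}}\ \in[0,\infty].
\]
For $a\ge1$, define
\[
\lambda_j=a+\frac{\sqrt{|j|}}{1+T},
\qquad
\mcG_a=\big\{y:h(S^jy)\le\lambda_j\text{ for all }j\in\Z^d\big\}.
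\]
The sets $\mcG_a$ increase with $a$, and they are closed because $h$ is lower semicontinuous. Their union $\mcG$ is shift-invariant, since $S^l\mcG_a\subset\mcG_{a+\sqrt{|l|}}$.

\begin{lemma}\label{lem:fixed}
For each $y\in\mcG$, the system \eqref{eq:infinite} has exactly one solution $\Psi(y)$ in $\T^{\Z^d}$. On $\mcG$ the map $\Psi$ is Borel and commutes with the shifts. Its restriction to each $\mcG_a$ is continuous.
\end{lemma}
\begin{proof}
Fix $a$. For $y\in\mcG_a$ and $X\in\T^{\Z^d}$, put
\[
F_y(X)^j=\Gamma\Big(R^j+\int_0^\cdot\sum_{k\in\Z^d}\Lambda^k_s\big(\omega^{j,k},X^j,X^{j+k}\big)\,ds\Big).
\]
The $k$th summand is at most $\lambda_je^{-\sqrt{|k|}}(1+\norm{X^j}_T)$ in norm. So the series converges, and by dominated convergence $(y,X)\mapsto F_y(X)$ is continuous on $\mcG_a\times\T^{\Z^d}$. The solutions of \eqref{eq:infinite} are the fixed points of $F_y$.

\emph{The norm.} Let $\phi_j(t)=e^{(1+t)\lambda_j}$. Since $\sqrt{|j+k|}\le\sqrt{|j|}+\sqrt{|k|}$, for $t\le T$ we have
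\begin{equation}\label{eq:weights}
\phi_{j+k}(t)\le e^{\sqrt{|k|}}\phi_j(t),
\qquad
\lambda_j\int_0^t\phi_j(s)\,ds\le\phi_j(t).
\end{equation}
Let $\mathbb{B}$ be the Banach space of all $X\in\T^{\Z^d}$ for which
\[
\norm{X}_*:=\sup_{j\in\Z^d}\ \sup_{t\le T}\ \norm{X^j}_t/\phi_j(t)<\infty .
\]

\emph{Every solution lies in $\mathbb{B}$.} By \eqref{eq:gamma}, Assumption \ref{as:interaction} and the bound $h(S^jy)\le\lambda_j$,
\[
\norm{F_y(X)^j}_t\le Ke^{\lambda_j}+\lambda_j\int_0^t\big(1+\norm{X^j}_s\big)\,ds .
\]
In particular $F_y(0)\in\mathbb{B}$. If $X=F_y(X)$, Gronwall's inequality gives $1+\norm{X^j}_t\le(1+Ke^{\lambda_j})e^{\lambda_jt}$, so that $\norm{X}_*\le K+1$.

\emph{Contraction.} For $X,Z\in\mathbb{B}$, the same three facts and \eqref{eq:weights} give
\begin{align*}
\norm{F_y(X)^j-F_y(Z)^j}_t
&\le KC\,\norm{X-Z}_*\sum_k\snorm{\omega^{j,k}}\int_0^t\big(\phi_j(s)+\phi_{j+k}(s)\big)\,ds\\
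&\le\norm{X-Z}_*\Big(2KC\sum_ke^{\sqrt{|k|}}\snorm{\omega^{j,k}}\Big)\frac{\phi_j(t)}{\lambda_j}\\
&\le\tfrac12\norm{X-Z}_*\,\phi_j(t).
\end{align*}
Thus $F_y$ maps $\mathbb{B}$ into itself and is a $\frac12$-contraction. By Banach's theorem it has one fixed point $\Psi(y)$ in $\mathbb{B}$, and by the previous step it has no other in $\T^{\Z^d}$.

\emph{Continuity.} Each iterate $y\mapsto F_y^\ell(0)$ is continuous from $\mcG_a$ to $\T^{\Z^d}$, and
\[
\norm{F_y^\ell(0)^j-\Psi(y)^j}_T\le2^{-\ell}(K+1)\,\phi_j(T)\qquad\text{for all }y\in\mcG_a .
\]
So on $\mcG_a$ each coordinate of $\Psi$ is a uniform limit of continuous maps. It follows that $\Psi$ is continuous on $\mcG_a$ and Borel on $\mcG=\bigcup_{a\in\mathbb{N}}\mcG_a$. Finally, $S^l\Psi(y)$ solves \eqref{eq:infinite} with input $S^ly$, so it equals $\Psi(S^ly)$ by uniqueness.
\end{proof}

\section{Auxiliary Lemmas for the Proof of Theorem \ref{thm:main}}\label{sec:aux}

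It remains to prove facts (ii) and (iii) of Section \ref{sec:proof}.

\begin{lemma}\label{lem:continuity}
Let $c>0$. Every $\nu\in\mcA_c$ has $\nu(\mcG)=1$, and $\nu\mapsto\nu\circ\Psi^{-1}$ is a continuous map from $\mcA_c$ to $\PS(\T^{\Z^d})$.
\end{lemma}
\begin{proof}
Let $r=2d+1$ and $\nu\in\mcA_c$. For $|k|>\mathfrak{m}_0$, use \eqref{eq:Ac} with $i=1$ and $q=|k|-1$. Since $k\notin V_q$ and $|V_q|\ge|k|$,
\[
\Exp^\nu\big[\snorm{\omega^{0,k}}^r\big]\le C_J^{r-1}\,\Exp^\nu\big[\snorm{\omega^{0,k}}\big]\le c\,C_J^{r-1}e^{-TC_J|k|}.
\]
For the finitely many other $k$ we use $\snorm{\omega^{0,k}}\le C_J$. The series $\sum_ke^{\sqrt{|k|}-TC_J|k|/r}$ converges, and $\log^r(1+x)/(1+x^2)$ is bounded for $x\ge0$. Minkowski's inequality therefore shows that $M:=\sup_{\nu\in\mcA_c}\Exp^\nu[h^r]$ is finite. By stationarity and Markov's inequality,
\[
1-\nu(\mcG_a)\le\sum_{j\in\Z^d}\nu(h>\lambda_j)\le M\sum_{j\in\Z^d}\Big(a+\frac{\sqrt{|j|}}{1+T}\Big)^{-r}=:\epsilon_a .
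\]
The last series converges because $r/2>d$, and $\epsilon_a\to0$ as $a\to\infty$ by dominated convergence. Hence $\nu(\mcG)=1$, and $\nu\circ\Psi^{-1}$ is a stationary probability measure by Lemma \ref{lem:fixed}.

Now let $\nu_\ell\to\nu$ in $\mcA_c$, and let $B\subset\T^{\Z^d}$ be closed. By Lemma \ref{lem:fixed} the set $\mcG_a\cap\Psi^{-1}(B)$ is closed, so the portmanteau theorem gives
\[
\limsup_{\ell\to\infty}\nu_\ell\big(\Psi^{-1}(B)\big)
\le\limsup_{\ell\to\infty}\nu_\ell\big(\mcG_a\cap\Psi^{-1}(B)\big)+\epsilon_a
\le\nu\big(\Psi^{-1}(B)\big)+\epsilon_a .
\]
Let $a\to\infty$. By the portmanteau theorem again, $\nu_\ell\circ\Psi^{-1}\to\nu\circ\Psi^{-1}$.
\end{proof}

\begin{lemma}\label{lem:tail}
For every $c>0$,
\[
\limsup_{n\to\infty}\frac1{|V_n|}\log\Prob(\xi_n\notin\mcA_c)\le\max\{\mathfrak{e}_2-c\,\mathfrak{e}_1,\ \mathfrak{a}_2-c\,\mathfrak{a}_1\}.
\]
\end{lemma}
\begin{proof}
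For $q\ge n$ we have $\Exp^{\xi_n}[g_{q,i}]=0$, so at most $2n$ of the conditions on the connections in \eqref{eq:Ac} can fail. A union bound, the exponential Chebyshev inequality and Assumption \ref{as:connections} give
\[
\Prob(\xi_n\notin\mcA_c)\le e^{-c\,\mathfrak{e}_1|V_n|}\,\Exp\Big[\exp\Big(\mathfrak{e}_1\sum_{j\in V_n}\norm{W^{n,j}}_T^2\Big)\Big]+2n\,e^{(\mathfrak{a}_2-c\,\mathfrak{a}_1)|V_n|}.
\]
Assumption \ref{as:noise} now gives the claim.
\end{proof}

\begin{remark}
The particular exponents in Assumption \ref{as:connections} play no part in the argument. Theorem \ref{thm:main} remains true if Assumptions \ref{as:connections} and \ref{as:noise} are replaced by the single condition
\[
\lim_{c\to\infty}\limsup_{n\to\infty}\frac1{|V_n|}\log\Prob\Big(\sum_{j\in V_n}h(S^j\tilde{\mcY}^n)^{2d+1}>c|V_n|\Big)=-\infty,
\]
and $\mcA_c$ is redefined as the closed set $\{\nu:\Exp^\nu[h^{2d+1}]\le c\}$. This condition is then fact (iii), the bound $M\le c$ in Lemma \ref{lem:continuity} holds by definition, and the rest of the proof is unchanged.
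\end{remark}

\end{document}
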